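# Fractional Set Cover in the Streaming Model: A Leave-One-Out Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Fractional Set Cover problem with $n$ elements and $m$ sets. Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee showed that, for $0<\varepsilon\le 1/2$ and $2\le p\le\operatorname{polylog}(n)$, a $(1+\varepsilon)$-approximate solution can be found with high probability in $p$ passes and $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ space, even in edge arrival streams. We give a short, self-contained proof of this theorem. The algorithm repeatedly runs the greedy method of Garg and Könemann on a sample of the elements, and raises the sampling probability of the elements left uncovered. Deleting an element that the greedy method never picks does not change its output. This fact bounds the expected number of sampled elements in every set, using only independence and linearity of expectation.

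**Keywords and phrases** Streaming Algorithms, Fractional Set Cover, Covering LPs, Backwards Analysis

## 1 Introduction

An instance of Set Cover consists of a universe $\mathcal U$ of $n$ elements and a family $\mathcal F$ of $m$ subsets of $\mathcal U$. Its LP relaxation, SetCover-LP, is

$$\text{minimize } \sum_{S\in\mathcal F}x_S\qquad\text{subject to}\qquad \sum_{S\ni e}x_S\ge 1\ \ \text{for all } e\in\mathcal U,\qquad \mathbf x\ge\mathbf 0 .$$

A streaming algorithm reads the instance in a few sequential passes, with memory far below the possible input size $mn$. In a *set arrival* stream the sets appear one after another. In the more general *edge arrival* stream, each pair $(S,e)$ with $e\in S$ appears once, in arbitrary order.

Indyk et al. [13] gave the first streaming algorithm for SetCover-LP. Their proof has several stages. It guesses the optimal value and treats frequent elements separately. It then runs the multiplicative weights update (MWU) method on an extended set system, with an oracle that solves a maximum coverage problem on a sample by a second use of MWU. The oracle is analyzed by Chernoff bounds and a union bound over discretized solutions. Finally, rejection sampling packs many rounds into one pass.

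### 1.1 Our Results

We reprove the main theorem of [13], which is Theorem 3.1 both there and here. For $0<\varepsilon\le1/2$ and $2\le p\le\operatorname{polylog}(n)$, a $(1+\varepsilon)$-approximate solution of SetCover-LP can be computed with high probability in $p$ passes and $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ space, in both arrival models. The running time is polynomial.

The contribution is the proof, which consists of two short lemmas and a count. It needs no guess of the optimum, no treatment of frequent elements, no width reduction or maximum coverage oracle, no Chernoff or union bound, and no rejection sampling. It does not invoke an LP solver, strong duality or an MWU theorem as a black box.

### 1.2 Related work

**Set Cover Problem.** The streaming study of Set Cover began with Saha and Getoor [16]. Element sampling was used by Demaine et al. [9] and Har-Peled et al. [12], and is also the basis of the oracle in [13]. Assadi and Sundaresan [4] recently proved nearly tight trade-offs between space, passes and approximation for the integral problem.

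**Covering/Packing LPs.** Ahn and Guha [1] applied MWU to matching LPs in streams. Bhattacharya, Kiss and Saranurak [6] solve packing and covering LPs deterministically in linear space when whole rows or columns arrive. They use $\widetilde O(1/\varepsilon^3)$ passes, so their result does not cover constant $p$. Our in-memory solver and its cost analysis are those of Garg and Könemann [10].

**Sample and Solve.** Reweighting the constraints violated by the solution of a sample is due to Clarkson [8]. Assadi, Karpov and Zhang [3] used weight increases of the form $n^{1/r}$ to save passes.

The closest predecessors of our outer loop are Assadi's matching algorithm [2] and its generalization to LPs by Objois and Vladu [15]. The latter averages solutions chosen so that each constraint is violated by few of them, as we do. Their sampling bounds count *constraints*. For constant $\varepsilon$ they keep $\widetilde O(m)$ constraints, and in SetCover-LP each of these may have $m$ non-zero entries. The theorem of [13] requires a bound on the number of *entries*.

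Our Lemma 2.2 gives such a bound. Its proof is the leave-one-out (backwards analysis) argument of Chan [7] and of Gärtner and Welzl [11]. That a greedy algorithm is unaffected by the elements it rejects has been exploited in submodular maximization [14, 5]. What we add is to apply this argument to the Garg–Könemann method, one set at a time. We are not aware of an earlier use of this combination.

### 1.3 Our Techniques

**Step 1.** The greedy solver picks elements until some set has been hit $L=O(\varepsilon^{-2}\log m)$ times. If its output on a sample fails to cover an element $e$, then $e$ would have been picked had it been sampled. Hence, in every set, the sampling probabilities of the uncovered elements add up to at most $L$ in expectation.

**Step 2.** After each round we multiply the sampling probability of every uncovered element by $\rho=n^{O(1/(p\varepsilon))}$. By Step 1, this adds at most $\rho L$ to the expected number of sampled elements in each set, which bounds the space. An element whose probability reaches $1$ is covered in all later rounds. So each element is missed in only an $O(\varepsilon)$ fraction of the rounds, and a slightly scaled average of the solutions is feasible.

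**Extension.** The same proof handles general covering LPs, with an extra factor in space equal to the spread of the normalized coefficients (Section 3.3).

## 2 A Greedy Solver and its Behavior on a Sample

Let $\mathbf A$ be the element-set incidence matrix, so that $\mathbf A_e\mathbf x=\sum_{S\ni e}x_S$. A vector $\mathbf x\ge\mathbf 0$ *covers* $e$ if $\mathbf A_e\mathbf x\ge1$, and its *cost* is $\|\mathbf x\|_1$. We assume that $m,n\ge2$ and that every element lies in some set. Otherwise the instance is trivial or infeasible, which the first pass reveals.

The optimal cost $k$ satisfies $1\le k\le m$. It appears only in the analysis. As in [13], $\widetilde O$ hides $\operatorname{polylog}(m,n,1/\varepsilon)$ factors. Throughout,

$$\delta=\frac1{\lceil 6/\varepsilon\rceil}\in\Big[\frac\varepsilon7,\frac\varepsilon6\Big],\qquad L=\Big\lceil\frac{2\ln m}{\delta^2}\Big\rceil .$$

### 2.1 The Greedy Solver

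The deterministic procedure in Figure 1 takes a subset $R\subseteq\mathcal U$ and reads only the pairs $(S,e)$ with $e\in R$. An element may be picked many times, and picks are counted with multiplicity. Every pick lies in some set, so there are at most $mL$ steps.

> **greedyCover**$(R)$:
>
> 1. If $R=\emptyset$, return $\mathbf 0$. Otherwise set $w_S\leftarrow1$ for all $S\in\mathcal F$.
> 2. While every set contains fewer than $L$ picks:
>    - pick the $e\in R$ that minimizes $\mathbf A_e\mathbf w$, breaking ties by smallest index;
>    - call $\mathbf w/(\mathbf A_e\mathbf w)$ a *candidate*;
>    - set $w_S\leftarrow(1+\delta)w_S$ for all $S\ni e$.
> 3. Return the first candidate of least cost, with entries rounded up to multiples of $\delta/m$.

**Figure 1** The Garg–Könemann method on $R$. The rounding only keeps the numbers short.

Let $\mathbf x(R)$ be the output, and let $B(R)\subseteq R$ be the set of elements picked at least once.

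▶ **Lemma 2.1.** *For every $R\subseteq\mathcal U$:*

*(a) $\mathbf x(R)$ covers every element of $R$ and costs at most $k/(1-\delta)^2$;*

*(b) $|B(R)\cap S|\le L$ for every $S\in\mathcal F$;*

*(c) if $\mathbf x(R)$ does not cover an element $e\in\mathcal U$, then $e\in B(R\cup\{e\})$.*

**Proof.** Part (b) is the stopping rule.

For (a), assume $R\neq\emptyset$. Each pick minimizes $\mathbf A_e\mathbf w$ over $R$, so every candidate covers $R$, and hence so does the output. Let $e_1,\dots,e_N$ be the picks and let $\mathbf x^*$ be an optimal solution of SetCover-LP. Then

$$N\le\sum_{i=1}^N\mathbf A_{e_i}\mathbf x^*=\sum_{S}x^*_S\cdot|\{i:e_i\in S\}|\le kL .$$

Let $\lambda$ be the least cost of a candidate. Picking $e$ increases $\|\mathbf w\|_1$ by $\delta\,\mathbf A_e\mathbf w\le(\delta/\lambda)\|\mathbf w\|_1$. Initially $\|\mathbf w\|_1=m$, and at the end some set has weight $(1+\delta)^L$. Therefore

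$$(1+\delta)^L\le m(1+\delta/\lambda)^N\le m\exp(\delta kL/\lambda).$$

Taking logarithms and dividing by $L$ gives

$$\delta-\frac{\delta^2}2\le\ln(1+\delta)\le\frac{\ln m}{L}+\frac{\delta k}\lambda\le\frac{\delta^2}2+\frac{\delta k}\lambda ,$$

so $\lambda\le k/(1-\delta)$. Rounding adds at most $\delta\le\delta k$ to the cost, and $\frac1{1-\delta}+\delta\le\frac1{(1-\delta)^2}$.

For (c), suppose that the run on $R\cup\{e\}$ never picks $e$. Then each of its picks lies in $R$, and so is also the smallest-index minimizer over $R$. By induction on the steps, the run on $R$ is identical. Thus $\mathbf x(R)=\mathbf x(R\cup\{e\})$, which covers $e$ by (a). ◀

### 2.2 Sampling Leaves Little Uncovered in Each Set

▶ **Lemma 2.2.** *Let $R$ contain each element $e$ independently with probability $q_e$, and let $V$ be the set of elements not covered by $\mathbf x(R)$. Then, for every $S\in\mathcal F$,*

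$$\mathbf E\Big[\sum_{e\in S\cap V}q_e\Big]\le L .$$

**Proof.** The set $R\cup\{e\}$ is independent of the event $e\in R$. By Lemma 2.1(c),

$$q_e\Pr[e\in V]\le\Pr[e\in R]\cdot\Pr\big[e\in B(R\cup\{e\})\big]=\Pr[e\in B(R)] .$$

Summing over $e\in S$ bounds the expectation by $\mathbf E\,|B(R)\cap S|$, which is at most $L$ by Lemma 2.1(b). ◀

## 3 The Streaming Algorithm for Fractional Set Cover

We now prove the main theorem of [13]. "With high probability" (w.h.p.) means with probability at least $1-(mn)^{-C}$, for any chosen constant $C$.

▶ **Theorem 3.1.** *Let $0<\varepsilon\le1/2$ and $2\le p\le\operatorname{polylog}(n)$. In both set arrival and edge arrival streams, a $(1+\varepsilon)$-approximate solution of SetCover-LP can be computed w.h.p. using at most $p$ passes and $\widetilde O(mn^{O(1/(p\varepsilon))}+n)$ bits of memory. The running time is polynomial in $m$, $n$ and $1/\varepsilon$.*

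**Outline of the algorithm.** Set

$$T=\lfloor p/2\rfloor,\qquad r=\lfloor\delta T\rfloor,\qquad \rho=\text{the least power of two with }\rho^{\,r+1}\ge n .$$

The algorithm in Figure 2 runs for $T$ rounds and allows each element to be missed $r$ times. It makes $2T\le p$ passes, and neither pass of a round depends on the order of the pairs.

> **sampleAndCover**$(\varepsilon,p)$:
>
> 1. Set $q_e\leftarrow\rho^{-r}$ for all $e\in\mathcal U$.
> 2. For $t=1,\dots,T$:
>    - put each $e$ in a fresh sample $R_t$ independently with probability $q_e$;
>    - in **one pass**, store all pairs $(S,e)$ with $e\in R_t$;
>    - compute $\mathbf x^t\leftarrow$ **greedyCover**$(R_t)$;
>    - in **one pass**, accumulate $\mathbf A_e\mathbf x^t$ for all $e\in\mathcal U$;
>    - set $q_e\leftarrow\rho\,q_e$ for all $e$ not covered by $\mathbf x^t$.
> 3. Return $\bar{\mathbf x}=\frac1{T-r}\sum_{t=1}^T\mathbf x^t$.

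**Figure 2** The streaming algorithm.

### 3.1 Approximation Guarantee

An element that has been missed $r$ times has $q_e=1$. From then on it is always sampled, and so it is always covered, by Lemma 2.1(a). Hence $q_e$ never exceeds $1$, and every element is covered in at least $T-r$ rounds. Thus $\bar{\mathbf x}$ is feasible. Since $r\le\delta T$, the same lemma gives

$$\|\bar{\mathbf x}\|_1\le\frac{T}{T-r}\cdot\frac k{(1-\delta)^2}\le\frac k{(1-\delta)^3}\le\frac{k}{1-\varepsilon/2}\le(1+\varepsilon)k .$$

This holds for every outcome of the random choices. Entries of $\bar{\mathbf x}$ above $1$ may be lowered to $1$ without affecting feasibility.

### 3.2 Final Step: Bounding the Space

Fix a set $S$, and let $Q_t=\sum_{e\in S}q_e$ at the start of round $t$. Initially $Q_1\le n\rho^{-r}\le\rho$. Conditioned on the earlier rounds, Lemma 2.2 shows that round $t$ increases this sum by at most $\rho L$ in expectation. Therefore

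$$\mathbf E\,|R_t\cap S|=\mathbf E\,Q_t\le\rho+(t-1)\rho L\le T\rho L .$$

Summing over sets and rounds, the expected number of pairs ever stored is at most $mT^2\rho L$.

Run $\lceil C\log_2(mn)\rceil$ independent copies of the algorithm in the same passes. Discard a copy as soon as it has stored more than $2mT^2\rho L$ pairs in total. By Markov's inequality, each copy is discarded with probability at most $1/2$. So w.h.p. some copy survives, and we return its output.

**Implementation details.** Apart from the stored pairs, each copy keeps the following data.

- For each element, it keeps the exponent of $q_e$, a bit for membership in $R_t$, and the counter $\mathbf A_e\mathbf x^t$. For each set, it keeps $x^t_S$ and $\sum_{t'\le t}x^{t'}_S$. The counters and coordinates are multiples of $\delta/m$ of size $O(mT)$, so all of this takes $\widetilde O(m+n)$ bits.
- Inside **greedyCover**, it keeps the pick counts, the weights and the best candidate so far. Since $1/\delta$ is an integer, the weights are fractions with common denominator $(1/\delta)^L$ and $O(L\log(1/\delta))$ bits each. Evaluating the sums $\mathbf A_e\mathbf w$ one at a time, the solver runs in exact arithmetic, in polynomial time and $\widetilde O(mL)$ bits.

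Since $\rho$ is a power of two, the sampling needs only fair coins. The total memory is therefore $\widetilde O(m\rho\,p^2/\varepsilon^2+n)$ bits.

It remains to simplify this bound. We have $r+1>\delta T\ge\frac\varepsilon7\cdot\frac p3$, and $y\le2^y\le n^y$ for all $y\ge0$. Taking $y=1/(p\varepsilon)$, we obtain

$$\rho\le2n^{1/(r+1)}\le2n^{21/(p\varepsilon)}\qquad\text{and}\qquad\frac1\varepsilon\le p\,n^{1/(p\varepsilon)} .$$

Thus the memory is $\widetilde O(p^4mn^{23/(p\varepsilon)}+n)$. As $p\le\operatorname{polylog}(n)$, Theorem 3.1 follows. ◀

### 3.3 Extension to general covering LPs

Consider a feasible LP $\min\{\mathbf c^\top\mathbf x:\mathbf A\mathbf x\ge\mathbf b,\ \mathbf x\ge\mathbf 0\}$ with $n$ constraints and $m$ variables, where $\mathbf A\ge\mathbf 0$ and $\mathbf b,\mathbf c>\mathbf 0$. Assume that the coefficients are rationals with $\operatorname{polylog}(mn)$ bits, that $\mathbf b$ and $\mathbf c$ are in memory, and that the non-zero entries of $\mathbf A$ arrive in arbitrary order. Let $\kappa$ be the ratio of the largest to the smallest non-zero value of $A_{e,S}/(b_ec_S)$. The following recovers the extension in [13, Theorem 3.11], and is proved in Section A.1.

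▶ **Theorem 3.2.** *Under these assumptions, for $0<\varepsilon\le1/2$ and $3\le p\le\operatorname{polylog}(n)$, a $(1+\varepsilon)$-approximate solution can be computed w.h.p. using at most $p$ passes and $\widetilde O(\kappa\,mn^{O(1/(p\varepsilon))}+n)$ bits of memory.*

## A Omitted Proofs

### A.1 Proof of Theorem 3.2

**Proof.** Spend one pass to find the extreme non-zero values of $A_{e,S}/(b_ec_S)$, and let $K=\lceil\kappa\rceil$. After rescaling the constraints, variables and objective, $\mathbf b$ and $\mathbf c$ are all-ones vectors and the non-zero entries of $\mathbf A$ lie in $[1/K,1]$.

Round each arriving entry down to a multiple of $\delta/K$. Since $1/\delta$ is an integer, the entry stays in $[1/K,1]$, and it loses at most a $\delta$ fraction of its value. So the optimum grows by a factor of at most $1/(1-\delta)$, and every solution of the rounded LP is feasible for the unrounded one. The new optimum satisfies $1\le k\le Km$. Write $e\in S$ when $A_{e,S}>0$.

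Modify **greedyCover** as follows. Picking $e$ multiplies each $w_S$ by $1+\delta A_{e,S}$ and adds $A_{e,S}$ to the *load* of $S$, which starts at zero. The loop stops once some load reaches $L$.

All final loads are below $L+1$. Hence each set contains at most $K(L+1)$ picks, and the number of picks is $N\le k(L+1)\le(1+\delta)kL$. Since $1+\delta a\ge(1+\delta)^a$ for $a\in[0,1]$, some final weight is at least $(1+\delta)^L$. The proof of Lemma 2.1 now applies, with $(1+\delta)k$ in place of $k$ in (a), with $K(L+1)$ in place of $L$ in (b), and with (c) unchanged. Consequently Lemma 2.2 holds with the bound $K(L+1)$.

Run **sampleAndCover** with $T=\lfloor(p-1)/2\rfloor\ge p/4$, without lowering the output entries to $1$. As in Section 3.1, the output is feasible and its approximation ratio is $1+O(\delta)$.

Section 3.2 applies with $K(L+1)$ in place of $L$. Indeed, each weight is a product of at most $K(L+1)$ fractions with denominator $K/\delta^2$, so the solver needs $\widetilde O(mKL)$ bits. The coverage counters are multiples of $\delta^2/(mK)$ of size $O(mK)$, so they take $\widetilde O(1)$ bits each. Dividing $\varepsilon$ by a suitable constant at the outset completes the proof. ◀
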